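# Linear Convergence of a Two-Ranking Natural Gradient Algorithm on Smooth Strongly Convex Functions under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolution strategy that discards infeasible points draws its candidate solutions from a truncated Gaussian distribution. Akimoto and Shirakawa derived the natural gradient for such distributions under one linear constraint, and left open the choice of weights and the treatment of general constraints. We give a weight scheme that works on every closed convex feasible set with nonempty interior. It ranks the samples twice, by objective value and by likelihood. With clipped and projected steps and small learning parameters, the algorithm converges linearly almost surely, for any population size of at least two. The rate is at least an inverse polynomial of the dimension alone. The objective may be an increasing transformation of a strongly convex function with uniformly continuous Hessian, provided that the covariance matrix is capped at a problem-dependent level. Restarts remove the need to know this level. On bounded sets, linear and convex quadratic objectives need no cap. The analysis assumes exact sampling, which can be simulated from a well-rounded start with polynomially many feasibility queries.

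## 1 Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [16] adapts a Gaussian distribution using only the ranking of its samples. Its rank-μ update is a natural gradient step, and information-geometric optimization (IGO) [24] extends this principle to any family of distributions.

Under constraints the relevant family changes, because the accepted samples follow a Gaussian distribution truncated to the feasible set. Akimoto and Shirakawa [4] proposed to take the natural gradient on the truncated family. They proved linear convergence for an infinite population, a weight based on the volume of sublevel sets, a spherical objective, and one linear constraint whose boundary passes through the unconstrained optimum. They observed worse behavior with CMA-type weights, and named the weight scheme and more general constraints as open problems.

Other analyses of constrained evolution strategies treat a linear objective with one linear constraint [5, 10], derive linear convergence under linear constraints from an assumed stability of a Markov chain [6], or prove stationarity of limit points after adding a sufficient decrease test [11]. Without constraints, linear convergence is known for a natural gradient model on convex quadratic functions [2], for the CMA-ES on ellipsoidal functions [14], and locally for step-size adaptive strategies on smooth functions [15]. The recent convergence result for discrete-time IGO with quantile weights [19] concerns unconstrained quadratic functions and assumes that the covariance matrix is well conditioned sufficiently often.

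In this paper we ask whether a ranking-based natural gradient on the truncated family can handle *all* convex constraints at a rate that does not depend on them. We show that it can, for the two classes of objectives described in the abstract. With two samples per iteration, the expected number of iterations needed to reach an optimality gap $\xi$ in dimension $d$ is
$$O\big(d^5\ln(1/\xi)\big)+\text{a term independent of }\xi,$$
where the constant in $O(\cdot)$ is absolute. Nothing is assumed about the number of constraints, the smoothness of the boundary, or the degeneracy of the optimum. To our knowledge, no such guarantee was known for the natural gradient on truncated distributions.

The method subtracts from the usual weight of a sample almost all of the weight that it would receive if the samples were ranked by likelihood. Disagreement between the two rankings then raises the entropy. The key result, Theorem 1, shows that the rankings must disagree whenever the distribution has concentrated prematurely.

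Several ingredients have precedents. Weights depending on the density or the Mahalanobis norm of a sample have been used against premature convergence [13, 26], and the agreement of the two rankings has been used to tune hyper-parameters [21]. Our potential function is modeled on Karmarkar's [18], with the negative entropy as the barrier, as in [1, 8]. Convex programs can already be solved in polynomial time from membership and value queries by other methods [17, 20], and we do not improve their query bounds.

Section 2 sets up the algorithm. Section 3 introduces the weights and proves Theorem 1. Section 4 proves linear convergence, and Section 5 discusses the scope of the result.

**Notation.** We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

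## 2 IGO Framework on Truncated Gaussian Distributions

**Formulation.** We minimize $f$ over a closed convex set $X\subset\mathbb R^d$ with nonempty interior. Let $\mathcal Q$ be the space of polynomials of degree at most two modulo additive constants. Its dimension is $n=d(d+3)/2$. For $\sigma\in(0,\infty]$ define the closed convex set
$$\mathcal V_\sigma=\{V\in\mathcal Q\mid \nabla^2V\succeq\sigma^{-2}I\},$$
and for $V\in\mathcal V_\sigma$ let $p_V$ be the probability density on $X$ proportional to $e^{-V}$.

If $\sigma<\infty$, these are exactly the Gaussian distributions $\mathcal N(m,C)$ with $C\preceq\sigma^2I$, truncated to $X$. We use $\sigma=\infty$ only for bounded $X$. The family then also contains limits of truncated Gaussian distributions, such as the uniform distribution $p_0$. We write $\mathbb E_V$ for the expectation under $p_V$ and $H(V)=-\mathbb E_V\ln p_V$ for the entropy. For square integrable functions we set
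$$\langle A,B\rangle_V=\mathrm{Cov}_{p_V}(A,B),\qquad \|A\|_V=\langle A,A\rangle_V^{1/2}.$$
The subscript is dropped when it is the current parameter $V$.

**Natural Gradient.** The derivative of $\ln p_V(x)$ in a direction $P\in\mathcal Q$ is $\mathbb EP-P(x)$, so $\langle\cdot,\cdot\rangle$ is the Fisher metric on $\mathcal Q$. Given samples $x_1,\dots,x_\lambda$ and weights $\hat w_i$ with sum zero, put
$$\Lambda(A)=\frac1\lambda\sum_{i=1}^\lambda\hat w_iA(x_i).$$
The usual estimate $\lambda^{-1}\sum_i\hat w_i\tilde\nabla\ln p_V(x_i)$ of the natural gradient is the element $R\in\mathcal Q$ with $\langle R,P\rangle=-\Lambda(P)$ for all $P\in\mathcal Q$.

**Implementation of the Natural Gradient Ascent.** For a general $X$ the Fisher metric has no closed form. We therefore allow each iteration to use any inner product $\langle\cdot,\cdot\rangle_\sim$ on $\mathcal Q$ such that
$$(1-\varepsilon)\|P\|^2\le\|P\|_\sim^2\le(1+\varepsilon)\|P\|^2\qquad(P\in\mathcal Q).\tag{1}$$
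At iteration $t$ the algorithm draws $x_1,\dots,x_\lambda$ independently from $p_{V^t}$ and computes $R$ from $\langle R,P\rangle_\sim=-\Lambda(P)$. It then sets
$$V^{t+1}=\operatorname*{argmin}_{U\in\mathcal V_\sigma}\|U-V^t-\eta_tR\|_\sim,\qquad \eta_t=\min\{\eta,\ \rho/\|R\|_\sim\}.\tag{2}$$
This is a natural gradient step in the natural parameters with learning rate $\eta$. Its length is clipped at $\rho$, and it is projected back if it leaves the family.

**Log-Concavity.** Each $p_V$ is log-concave. We use the following known consequences.

**Proposition 1.** *There is an absolute constant $\kappa\ge1$ such that the following hold for every $V\in\mathcal V_\sigma$.*

- *(a) $\|V\|^2\le d$* [12].
- *(b) $(\mathbb EP^4)^{1/4}\le\kappa\,\mathbb E|P|$ for every polynomial $P$ of degree at most two* [9].
- *(c) If $Z$ is concave, then $u\mapsto\Pr[Z\ge u]$ is log-concave* [25].
- *(d) If $\sigma<\infty$, the covariance matrix of $p_V$ is at most $\sigma^2I$* [7]. *Hence $H(V)\le\frac d2\ln(2\pi e\sigma^2)$.*

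## 3 Weight Scheme with Two Rankings

Let $\lambda\ge2$ and fix numbers $w_1,\dots,w_\lambda$ with
$$w_i-w_{i+1}\ge\frac1\lambda,\qquad\sum_iw_i=0,\qquad\sum_iw_i^2\le2\lambda.\tag{3}$$
Examples are $w_i=(\lambda+1-2i)/(2\lambda)$ and the logarithmic weights $-\ln i$ shifted to have sum zero.

Let $\mathrm{rk}(i)$ be the rank of $f(x_i)$ and $\mathrm{rl}(i)$ the rank of $V(x_i)$, both in increasing order with ties broken by index. Thus $\mathrm{rl}(i)=1$ for the most likely sample. For $\delta\in(0,1)$ we define
$$\hat w_i=w_{\mathrm{rk}(i)}-(1-\delta)\,w_{\mathrm{rl}(i)}.\tag{4}$$
Ordinary ranking-based weights correspond to $\delta=1$. Since $\sum_i\hat w_i=0$ and $\sum_i\hat w_i^2\le8\lambda$, we have
$$\Lambda(A)^2\le\frac8\lambda\sum_i\big(A(x_i)-\mathbb EA\big)^2,\qquad\mathbb E|\Lambda(A)|\le\sqrt8\,\|A\|.\tag{5}$$

In this section $f=g\circ F$, where $g$ is strictly increasing and $F$ is continuous and convex on $X$. We assume that $F$ has a minimizer $x^*$, finite variance under $p_V$, and level sets of Lebesgue measure zero. With $x,x'$ independent samples from $p_V$, define
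$$\Delta(V)=\mathbb EF-F(x^*),\qquad\tau=\|F\|,\qquad\mathcal D=\mathbb E\big[(V(x)-V(x'))_+\,\mathbb I\{F(x)<F(x')\}\big].$$
We call $\Delta$ the optimality gap. The *disagreement* $\mathcal D$ measures how often, and by how much, the better of two samples is the less likely one.

The first lemma gives the effect of the weights on $F$ and on $V$. Bounds like the first one are known for a single ranking [3].

**Lemma 1.** *The weights (4) satisfy*
$$\mathbb E\Lambda(F)\le-\frac\delta8\,\mathbb E|F-\mathbb EF|,\qquad\mathbb E\Lambda(V)\ge\frac{\mathcal D}2-\delta\sqrt{2d}.$$

*Proof.* Let $v_1,\dots,v_\lambda$ be real numbers, $s$ their ranking, and $r$ any permutation. We claim that
$$\sum_i(w_{r(i)}-w_{s(i)})v_i\ \ge\ \frac1\lambda\sum_i(s(i)-r(i))v_i\ =\ \frac1\lambda\sum_{i,j:\,r(i)<r(j)}(v_i-v_j)_+.\tag{6}$$
The inequality is the rearrangement inequality for the nonincreasing sequence $w_k+k/\lambda$. For the equality, a pair with $r(i)<r(j)$ contributes $\max(v_i,v_j)$ to $\sum_k(s(k)-1)v_k$ and $v_j$ to $\sum_k(r(k)-1)v_k$.

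Take $v_i=F(x_i)$ and $s=\mathrm{rk}$. The choice $r=\mathrm{rl}$ gives $\Lambda(F)\le\frac\delta\lambda\sum_iw_{\mathrm{rk}(i)}v_i$. Averaging (6) over all $r$ gives
$$\sum_iw_{\mathrm{rk}(i)}v_i\le-\frac1{2\lambda}\sum_{i,j}(v_i-v_j)_+.$$
As $(\lambda-1)/\lambda\ge1/2$, we get $\mathbb E\Lambda(F)\le-\frac\delta8\mathbb E|F(x)-F(x')|$. Jensen's inequality gives the first bound.

Next take $v_i=V(x_i)$, $s=\mathrm{rl}$ and $r=\mathrm{rk}$, and write $\hat w_i=(w_{r(i)}-w_{s(i)})+\delta w_{s(i)}$. By (6), the first part contributes at least $\mathcal D/2$ to $\mathbb E\Lambda(V)$. By (3) and the Cauchy–Schwarz inequality, the second contributes at least $-\delta\sqrt2\|V\|$. Proposition 1(a) completes the proof. ∎

We now contract the distribution toward a point $y\in X$. Let $s_0=1/(10d)$, and for $0\le s\le s_0$ put
$$T_sx=(1-s)x+sy,\qquad Z_s(x)=V(T_sx)-V(x).$$
Convexity gives $T_sX\subset X$, and the Jacobian $(1-s)^d$ is at least $0.9$. A change of variables therefore shows that, for every measurable $h\ge0$,
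$$\mathbb Eh\ \ge\ 0.9\ \mathbb E\big[h(T_sx)\,e^{-Z_s(x)}\big].\tag{7}$$

**Lemma 2.** *If $\Pr[Z_{s_0}\ge1]\le1/4$, then $\mathbb EF-F(y)\le50d\tau$. The hypothesis holds when $y$ is the mean of $p_V$.*

*Proof.* By Chebyshev's inequality, the set $B=\{x\in X\mid Z_{s_0}(x)<1,\ F(x)\le\mathbb EF+2\tau\}$ has probability at least $1/2$. By (7), $T_{s_0}B$ has probability at least $0.45/e>1/9$. By Chebyshev's inequality again, it contains a point at which $F\ge\mathbb EF-3\tau$. Convexity of $F$ gives
$$\mathbb EF-3\tau\le(1-s_0)(\mathbb EF+2\tau)+s_0F(y),$$
so $s_0(\mathbb EF-F(y))\le5\tau$.

If $y$ is the mean, convexity of $V$ gives $Z_{s_0}(x)\le s_0(V(y)-V(x))\le s_0(\mathbb EV-V(x))$. Hence $\Pr[Z_{s_0}\ge1]\le s_0^2d\le1/100$. ∎

**Theorem 1.** *Let $X$ and $F$ be as above. For every $V\in\mathcal V_\sigma$,*
$$\Delta(V)\le50d\,\tau\qquad\text{or}\qquad\mathcal D\ge10^{-6}/\sqrt d.$$

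*Proof.* Take $y=x^*$. By Lemma 2 we may assume $\Pr[Z_{s_0}\ge1]>1/4$. Each $Z_s$ is a polynomial vanishing at $y$, so $\{Z_s=1\}$ is a null set. Thus $s\mapsto\Pr[Z_s\ge1]$ is continuous. It vanishes at $s=0$, so we can fix $s$ with $\Pr[Z_s\ge1]=1/4$.

Taking $h=1$ in (7) and applying Markov's inequality gives $\Pr[Z_s\ge-1]\ge1-1/(0.9e)>1/2$. The Hessian of $Z_s$ is $((1-s)^2-1)\nabla^2V\preceq0$, so Proposition 1(c) applies:
$$\Pr[Z_s\ge3]\le\frac{\Pr[Z_s\ge1]^2}{\Pr[Z_s\ge-1]}\le\frac18.$$
By Proposition 1(a) and Chebyshev's inequality, the set
$$B=\{x\in X\mid1\le Z_s(x)<3,\ |V(x)-\mathbb EV|\le4\sqrt d\}$$
has probability at least $1/4-1/8-1/16=1/16$. Partition $B$ into at most $17\sqrt d$ sets $B_j$, on each of which $V$ varies by at most $1/2$.

Suppose that $x,x'\in B_j$ and $F(x)<F(x')$. Since $y$ is a minimizer, $F(T_sx)\le F(x)<F(x')$. Also $V(T_sx)\ge V(x)+1\ge V(x')+1/2$. So the pair $(T_sx,x')$ contributes at least $1/2$ to the integrand of $\mathcal D$. Apply (7) to the first variable of that integrand. As ties in $F$ have probability zero,
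$$\mathcal D\ \ge\ 0.9e^{-3}\cdot\frac12\sum_j\frac{\Pr[B_j]^2}2\ \ge\ \frac{0.9e^{-3}}{4\cdot16^2\cdot17\sqrt d}\ >\ \frac{10^{-6}}{\sqrt d}.\qquad∎$$

Premature concentration means that the spread $\tau$ of the objective values is much smaller than the gap $\Delta$. The algorithm observes neither quantity. Theorem 1 says that this situation always shows up in the two rankings, whatever the shape of $X$ and of the distribution.

## 4 Study on Convexly Constrained Problems

Let $c$ be a small absolute constant and set
$$\nu=1+\frac{d^2}{\sqrt\lambda},\qquad\delta=\frac cd,\qquad\varepsilon=\frac{c^2}{d^2},\qquad\eta=\frac{c^2}{d\nu}.\tag{8}$$
We will require finitely many times that $c$ be small enough. The constants hidden in $\lesssim$ never depend on $c$. We consider $f=g\circ F$, with $g$ strictly increasing, in either of two settings.

**(A)** The cap $\sigma$ is finite. The function $F$ is continuous on $X$ and $C^2$ in its interior, where $\nabla^2F\succeq\gamma I$ for some $\gamma>0$ and
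$$|\nabla^2F(x)-\nabla^2F(y)|\le\varepsilon\gamma/d\quad\text{whenever }|x-y|\le\sigma\sqrt d.\tag{9}$$
We put $b=1/(\gamma\sigma^2)$ and $\bar H=\frac d2\ln(2\pi e\sigma^2)$.

**(B)** The cap is $\sigma=\infty$, the set $X$ is bounded, and $F$ is a nonconstant convex polynomial of degree at most two. We put $b=0$ and $\bar H=\ln\mathrm{vol}(X)$.

If the Hessian is uniformly continuous, (9) holds for all sufficiently small $\sigma$. If $F$ is quadratic, it holds for all $\sigma$. Condition (9) limits $F$ to cubic growth, so all moments below are finite and we may differentiate under the integral sign. In both settings the assumptions of Section 3 hold, and $H\le\bar H$ on $\mathcal V_\sigma$.

Fix $V\in\mathcal V_\sigma$. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $p_V$. The point $\mu$ is interior to $X$. Let $Q$ be the second-order Taylor polynomial of $F$ at $\mu$. Then
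$$\beta Q\in\mathcal V_\sigma\quad\text{for all }\beta\ge b.\tag{10}$$

**Lemma 3.** *If $U\in\mathcal V_\sigma$ and $\mathbb E_U|x-\mu|^2\le2\operatorname{Tr}\Sigma$, then $\|F-Q\|_U\lesssim\varepsilon\tau$. Moreover, if $c$ is small enough,*
$$\|Q\|\le2\tau,\qquad\frac\tau{4\kappa}\le\mathbb E|F-\mathbb EF|\le2\Delta(V).\tag{11}$$

*Proof.* In setting (B) we have $F=Q$, so consider (A). Strong convexity and Lemma 2 give
$$\tfrac\gamma2\operatorname{Tr}\Sigma\le\mathbb EF-F(\mu)\le50d\tau.$$
Let $r=|x-\mu|$. Subdividing the segment from $\mu$ to $x$ and using (9), we obtain
$$|F(x)-Q(x)|\le\frac{\varepsilon\gamma}{2d}\Big(r^2+\frac{r^3}{\sigma\sqrt d}\Big).$$
Proposition 1(b) for the polynomial $r^2$ gives $\mathbb E_Ur^4\lesssim(\operatorname{Tr}\Sigma)^2$ and $\mathbb E_Ur^6\lesssim(\operatorname{Tr}\Sigma)^3$. Proposition 1(d) gives $\operatorname{Tr}\Sigma\le d\sigma^2$. Thus $\|F-Q\|_U\lesssim\varepsilon\gamma\operatorname{Tr}\Sigma/d\lesssim\varepsilon\tau$.

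In both settings, taking $U=V$ and $c$ small gives $\|F-Q\|\le\tau/(4\kappa)$, and hence $\tau/2\le\|Q\|\le2\tau$. By Proposition 1(b),
$$\mathbb E|F-\mathbb EF|\ge\|Q\|/\kappa-\|F-Q\|\ge\tau/(4\kappa).$$
Finally, $\mathbb E|F-\mathbb EF|=2\mathbb E(\mathbb EF-F)_+\le2\Delta(V)$. ∎

The next lemma controls a step that is short in the Fisher metric.

**Lemma 4.** *Let $V+G\in\mathcal V_\sigma$ and $\|G\|\le1/(3\kappa^3)$. Then, for every $P\in\mathcal Q$,*
$$\tfrac12\|P\|^2\le\|P\|_{V+G}^2\le2\|P\|^2,\qquad|\mathbb E_{V+G}P-\mathbb EP|\le2\|P\|\|G\|.\tag{12}$$
*Moreover,*
$$|\Delta(V+G)-\Delta(V)+\langle Q,G\rangle|\lesssim\tau\big(\|G\|^2+\varepsilon\|G\|\big),\tag{13}$$
$$|H(V+G)-H(V)+\langle V,G\rangle|\lesssim\sqrt d\,\|G\|^2.\tag{14}$$

*Proof.* Assume $G\ne0$, and let a subscript $s\in[0,1]$ refer to $V+sG\in\mathcal V_\sigma$. We have $\frac{\mathrm d}{\mathrm ds}\mathbb E_sA=-\langle A,G\rangle_s$. For $P,P'\in\mathcal Q$, the derivative of $\langle P,P'\rangle_s$ is minus the joint third central moment of $P,P',G$. By Hölder's inequality and Proposition 1(b),
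$$\Big|\frac{\mathrm d}{\mathrm ds}\langle P,P'\rangle_s\Big|\le\kappa^3\|P\|_s\|P'\|_s\|G\|_s.\tag{15}$$
In particular $|\frac{\mathrm d}{\mathrm ds}\|G\|_s^{-1}|\le\kappa^3/2$, so $\|G\|_s\le1.2\|G\|$. For $P\neq0$ it follows that $|\frac{\mathrm d}{\mathrm ds}\ln\|P\|_s^2|\le0.4<\ln2$. Integration proves (12), also with $V+sG$ in place of $V+G$. Taylor's formula and (15) now give
$$|\mathbb E_1P-\mathbb E_0P+\langle P,G\rangle|\lesssim\|P\|\|G\|^2.\tag{16}$$

For $P=|x-\mu|^2$ we have $\|P\|\le\kappa\operatorname{Tr}\Sigma$, so (12) gives $\mathbb E_sP\le2\operatorname{Tr}\Sigma$. Lemma 3 then yields
$$|\mathbb E_1(F-Q)-\mathbb E_0(F-Q)|\le\int_0^1\|F-Q\|_s\|G\|_s\,\mathrm ds\lesssim\varepsilon\tau\|G\|.$$
Together with (16) for $P=Q$, this proves (13). Finally, $\frac{\mathrm d}{\mathrm ds}H(V+sG)=-\langle V+sG,G\rangle_s$, so
$$H(V+G)-H(V)=\mathbb E_1V-\mathbb E_0V-\int_0^1s\|G\|_s^2\,\mathrm ds.$$
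Now (16) for $P=V$ and Proposition 1(a) prove (14). ∎

By (11) and (13), $|\Delta(V+G)-\Delta(V)|\lesssim\Delta(V)\|G\|$. We fix the clipping radius $\rho$ as an absolute constant, at most $\min\{10^{-3},1/(6\kappa^3)\}$, so small that
$$\|G\|\le2\rho\quad\Longrightarrow\quad|\Delta(V+G)-\Delta(V)|\le\Delta(V)/2.\tag{17}$$

**Lemma 5.** *Let $V'$ result from $V$ by one iteration (2) with the weights (4). If $c$ is small enough, then $\|V'-V\|\le2\rho$, and for every $\beta\ge b$,*
$$\mathbb E\big[\beta(\Delta(V')-\Delta(V))-(H(V')-H(V))\big]\le-\eta\Big(\frac{\delta\beta\tau}{64\kappa}+\frac{\mathcal D}2-2\delta\sqrt d\Big).\tag{18}$$

*Proof.* Put $G=V'-V$, $M=\beta\tau+\sqrt d$, and $N=\sup\{\Lambda(P)\mid P\in\mathcal Q,\ \|P\|=1\}$. With $\varepsilon\le1/2$, condition (1) gives $\|R\|_\sim\le\sqrt2N$. The projection is nonexpansive, so $\|G\|_\sim\le\eta_t\|R\|_\sim$ and
$$\|G\|\le\min\{2\rho,\ 2\eta N\}.\tag{19}$$

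We first bound $N$. Let $P_1,\dots,P_n$ be an orthonormal basis of $\mathcal Q$, represented by polynomials of mean zero. Let $S$ be the matrix with entries $\lambda^{-1}\sum_iP_k(x_i)P_l(x_i)$. Then $\mathbb ES=I$, and Proposition 1(b) gives
$$\mathbb E|S-I|_F^2\le\kappa^4n^2/\lambda.\tag{20}$$
By (5), $N^2\le8(1+|S-I|_F)$. Hence $\mathbb EN^2\lesssim\nu$ and $\mathbb EN\lesssim d$.

Next let $D=\beta Q-V$, so that $\|D\|\le2M$. By (10), $\beta Q$ is admissible in the projection (2). Therefore $\langle D-G,\eta_tR-G\rangle_\sim\le0$, which gives
$$-\langle D,G\rangle_\sim\le\eta_t\Lambda(D)+\langle G,\eta_tR-G\rangle_\sim\le\eta_t\Lambda(D)+\tfrac14\eta^2\|R\|_\sim^2.$$
Replacing $\eta_t$ by $\eta$ changes the right-hand side by at most
$$(\eta\|R\|_\sim-\rho)_+\|D\|_\sim\le\rho^{-1}\eta^2\|R\|_\sim^2\|D\|_\sim\lesssim M\eta^2N^2.$$
By (1), replacing $\langle D,G\rangle_\sim$ by $\langle D,G\rangle$ changes the left-hand side by at most $\varepsilon\|D\|\|G\|$. Combining these estimates with (13), (14) and (19), we obtain for every population
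$$\beta(\Delta(V')-\Delta(V))-(H(V')-H(V))-\eta\Lambda(D)\lesssim M(\eta^2N^2+\varepsilon\eta N).$$

Now take expectations. We have $\Lambda(D)=\beta\Lambda(F)-\Lambda(V)+\beta\Lambda(Q-F)$, and $\mathbb E|\Lambda(Q-F)|\lesssim\varepsilon\tau$ by (5) and Lemma 3. By Lemma 1 and (11), the left-hand side of (18) is at most
$$-\eta\Big(\frac{\delta\beta\tau}{32\kappa}+\frac{\mathcal D}2-\delta\sqrt{2d}\Big)+K_1\eta M(\eta\nu+\varepsilon d)$$
for an absolute constant $K_1$. By (8), $\eta\nu+\varepsilon d=2c\delta$. Thus (18) holds once $2cK_1\le1/(64\kappa)$. ∎

We can now prove the main result. Write $\Delta_t=\Delta(V^t)$ and $H_t=H(V^t)$.

**Theorem 2.** *There are absolute constants $c,\rho,K>0$ with the following property. Let $X$ be any closed convex set with nonempty interior, and assume (A) or (B). Run (2) from any $V^0\in\mathcal V_\sigma$, with any $\lambda\ge2$, weights (3)–(4), parameters (8), and metrics satisfying (1). Then, almost surely,*
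$$\limsup_{t\to\infty}\frac1t\ln\Delta_t\le-\frac1{K\nu d^3}.\tag{21}$$
*The same bound holds with $\Delta_t$ replaced by $\max_iF(x_i^t)-F(x^*)$, where $x_i^t$ are the samples of iteration $t$. Moreover, for $0<\xi\le\Delta_0$, the first time $t_\xi$ at which $\Delta_t\le\xi$ satisfies*
$$\mathbb E\,t_\xi\le K\nu\Big(d^3\ln\frac{2\Delta_0}\xi+d^{3/2}\big(b\Delta_0+\bar H-H_0\big)\Big).\tag{22}$$

*Proof.* Take $c\le10^{-7}$ small enough for the lemmas. Let $k=9600\kappa d^{3/2}$ and define
$$\Psi_t=k\ln\Delta_t+b\Delta_t-H_t.$$
By concavity of the logarithm, $\Psi_{t+1}-\Psi_t\le\beta(\Delta_{t+1}-\Delta_t)-(H_{t+1}-H_t)$ with $\beta=b+k/\Delta_t$.

Apply Theorem 1 to $V^t$. In its first case, $\beta\tau\ge k/(50d)$, so $\delta\beta\tau/(64\kappa)\ge3\delta\sqrt d$. In its second case, $\mathcal D/2\ge3c/\sqrt d=3\delta\sqrt d$. Let $\mathcal F_t$ be the history up to the computation of $V^t$. In both cases Lemma 5 gives
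$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\le-a,\qquad a:=\eta\delta\sqrt d=\frac{c^3}{\nu d^{3/2}}.\tag{23}$$
By (14) and (17), the increments satisfy
$$|H_{t+1}-H_t|\lesssim\sqrt d,\qquad|\Psi_{t+1}-\Psi_t|\lesssim k+b\Delta_t.\tag{24}$$

For $t\le t_\xi$, (17) gives $\Delta_t\ge\xi/2$, and hence $\Psi_t\ge k\ln(\xi/2)-\bar H$. Optional stopping in (23) yields
$$a\,\mathbb E\min(t,t_\xi)\le k\ln(2\Delta_0/\xi)+b\Delta_0+\bar H-H_0.$$
Letting $t\to\infty$ proves (22) with $K=9600\kappa/c^3$.

Dividing (18) by $\beta$ and letting $\beta\to\infty$ shows that $\Delta_t$ is a nonnegative supermartingale. So $\sup_t\Delta_t<\infty$ almost surely. For each integer $L$, stop the martingale part of $\Psi_t$ when $\Delta_t$ first exceeds $L$. By (24) the stopped martingale has bounded increments, so it is $o(t)$ almost surely. Almost every path is never stopped for some $L$. With (23), this gives $\limsup\Psi_t/t\le-a$. Since $k\ln\Delta_t\le\Psi_t+\bar H$, we obtain (21).

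Finally, Markov's inequality gives $\Pr[F(x_i^t)-F(x^*)>t^2\Delta_t]\le t^{-2}$. The claim about the samples follows from the Borel–Cantelli lemma. ∎

The rate (21) involves neither the feasible set, nor the conditioning of $F$, nor the cap. It is of order $d^{-5}$ for $\lambda=2$ and of order $d^{-3}$ for $\lambda\ge d^4$. In setting (A), $F(x)-F(x^*)\ge\frac\gamma2|x-x^*|^2$ on $X$, so the samples also converge linearly to $x^*$. In particular, the spherical problem of [4] is covered for every position of the constraint and every finite cap.

In setting (B), the uniform start removes all dependence on the problem, because $b=0$ and $H_0=\bar H$.

**Corollary 1.** *In setting (B), start the algorithm of Theorem 2 from $V^0=0$. For every $\theta\in(0,1)$, the expected number of iterations until $\Delta_t\le\theta\Delta_0$ is at most $K\nu d^3\ln(2/\theta)$.*

In setting (A), a suitable cap need not be known.

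**Corollary 2.** *Let $F$ be continuous on $X$, with a uniformly continuous Hessian $\nabla^2F\succeq\gamma I$ in the interior, where $\gamma>0$. Fix $m\in X$. For $j=0,1,\dots$, perform an independent run of $4^j$ iterations of the algorithm of Theorem 2, with $\sigma^2=2^{-j}$ and $V^0=|x-m|^2/(2\sigma^2)$. For $\xi\in(0,1)$, the expected total number of iterations until the gap is at most $\xi$ is bounded by $192K\nu d^3\ln(1/\xi)+B$, where $B$ does not depend on $\xi$.*

*Proof.* There is $j_0$ such that (A) holds in all runs $j\ge j_0$. Let $q_j$ be the probability of $X$ under $\mathcal N(m,2^{-j}I)$. Convexity gives $q_j\ge q_0>0$. Since $F$ has at most cubic growth, the initial gaps are bounded uniformly in $j$. The initial density is at most $(2\pi\sigma^2)^{-d/2}/q_j$, so $\bar H-H_0\le d/2-\ln q_0$.

Put $A=K\nu d^3\ln(1/\xi)$. By (22), for $j\ge j_0$ an unlimited run has expected hitting time at most $A+2^jB_1$, with $B_1$ independent of $j$ and $\xi$. Let $j_1$ be the least $j\ge j_0$ with $2^j\ge16B_1$ and $4^j\ge16A$. By Markov's inequality, each run $j\ge j_1$ fails with probability at most $1/8$. The expected total is therefore at most
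$$\sum_{j<j_1}4^j+\sum_{i\ge0}4^{j_1+i}8^{-i}\le3\cdot4^{j_1}\le192A+B.\qquad∎$$

So far we have assumed access to samples from $p_V$ and to a metric satisfying (1). Literal resampling can be very expensive, because the Gaussian mean parameter may move far outside $X$. Both requirements can instead be met by a random walk that only tests feasibility.

Call a density *rounded* if its mean has norm at most $1/100$ and its covariance matrix lies between $I/4$ and $4I$. We use the following result of Lovász and Vempala [22, 23]. A rounded log-concave density, given up to a constant factor by an evaluation oracle, can be sampled within total variation distance $\zeta$ with a number of evaluations polynomial in $d$ and $1/\zeta$.

**Proposition 2.** *Suppose that $p_{V^0}$ is rounded in known affine coordinates. Then the first $t$ iterations of a run covered by Theorem 2 can be simulated within total variation distance $\zeta$ using a number of feasibility queries polynomial in $d,\lambda,t,1/\zeta$. The objective is evaluated only at the $\lambda t$ candidate solutions.*

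*Proof.* Suppose first that sampling is exact. In each iteration draw $\ell$ extra points. Use their empirical covariance on $\mathcal Q$ as $\langle\cdot,\cdot\rangle_\sim$, and compute their empirical mean $\hat\mu$ and covariance matrix $\hat\Sigma$. The empirical mean of $(P_1,\dots,P_n)$ has expected squared norm $n/\ell$. Together with (20), applied with $\ell$ in place of $\lambda$, this shows that (1) and $|\Sigma^{-1/2}(\hat\mu-\mu)|\le10^{-3}$ hold except with probability $\lesssim n^2/(\ell\varepsilon^2)$. Define an ideal run that uses the exact quantities on this exceptional event. It is covered by Theorem 2.

Let $\mu'$ and $\Sigma'$ belong to the next distribution of the ideal run. Applying (1) and (12) to linear polynomials gives
$$\hat\Sigma/4\preceq\Sigma'\preceq4\hat\Sigma,\qquad|\hat\Sigma^{-1/2}(\mu'-\hat\mu)|\le\sqrt2\,(4\rho+10^{-3})<1/100.$$
So the next distribution is rounded in the known coordinates $\hat\Sigma^{-1/2}(x-\hat\mu)$. Evaluating its unnormalized density takes one feasibility query.

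Choose a polynomially large $\ell$ for which the exceptional events have total probability at most $\zeta/2$. Generate each point with accuracy $\zeta/(2t(\ell+\lambda))$. Coupling the draws one at a time, the simulation agrees with the ideal run with probability at least $1-\zeta$. ∎

## 5 Summary and Discussion

We have given a ranking-based weight scheme for the natural gradient on truncated Gaussian distributions. In settings (A) and (B), the clipped and projected iteration converges linearly under arbitrary convex constraints, with a finite population and a rate bound that is independent of the problem. This addresses both questions raised in [4] about weights and general constraints. The proof needs no active set and no bound on the condition number of the covariance matrix. At every state, either selection reduces the gap by a definite fraction, or the rankings disagree and the entropy grows.

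The result has limitations. It requires $\delta$ of order $1/d$, so it does not cover the ordinary weights $\delta=1$. It also makes no claim about the rank-μ update that ignores the truncation. The constants are conservative, we have no matching lower bound in $d$, and we have not tested the method numerically. For non-quadratic objectives, a small cap lengthens the initial phase through the term $b\Delta_0$ in (22). Nonsmooth objectives are not covered directly. When their values are available and the problem is bounded, they can be moved into the constraints by passing to a truncated epigraph, which gives setting (B) in dimension $d+1$.

The main remaining question is whether the second ranking is necessary: does some weight depending on the objective ranking alone give a convergence rate that is uniform over all convex feasible sets?
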